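# Minimax-Optimal Learning of Cluster DAGs from Interventions with Unknown Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interventional coarsening of a causal graph clusters the variables that respond to the same interventions. Tedesco and Markham (2026) proved that their score-based method COARSE recovers it in linear Gaussian models in the large-sample limit, given an oracle that reports which variables each intervention shifts. We remove the oracle and determine, up to universal constants, how many samples the task requires. The answer depends on the *load*, the number of environments that target any one cluster. Sharing parameters across $m$ environments improves the rate until the load reaches about $\sqrt m$, and not beyond. A polynomial-time method, TAPS, attains the optimal rate without knowing the targets or the load. It needs no bound on condition numbers and allows hard interventions and cycles. For single-target experiments we also find the optimal rate when every edge is visible in every environment, and logarithmically many samples per environment can then suffice. The BIC score of COARSE misses the optimal rate by a polynomial factor, even with the oracle.

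## 1 Introduction

A few dozen perturbations will rarely reveal the causal graph of thousands of variables. They can reveal a coarser graph whose nodes are clusters, or *blocks*, of variables, and such cluster DAGs still support causal reasoning [3, 4]. Planning the experiment then raises a quantitative question: how many samples are needed under each perturbation?

Madaleno, Misra and Markham [2] defined the interventional coarsening and gave a consistent constraint-based algorithm for it. The work we build on is that of Tedesco and Markham [1]. They extended the coarsening to multi-target interventions and showed that marginal shifts order its blocks. Their method COARSE then selects the parents of each block by a BIC score summed over environments.

Their main theorem states that COARSE is correct with probability tending to one. It assumes a fixed model, soft interventions, coarse faithfulness in every environment, and an oracle for the shift tests. Neither paper gives a sample size. Tedesco and Markham ask whether a score could share parameters across environments without knowing the targets. They also conjecture that hard interventions defeat their guarantee.

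We determine the sample size. Consider $m$ interventional environments and at most $q$ blocks of size at most $r$, and put $d=qr$. Suppose that each block is targeted in at most $t$ environments, that shifts have strength at least $\delta$, and that edges have average strength at least $\kappa$. Over the parameter range of Theorem 13, the number of samples per environment that is necessary and sufficient for error probability $\alpha$ is
$$
n^*\asymp \frac{\log(dm/\alpha)}{\delta}+d+\frac{r\sqrt{th}+h}{m\kappa},
\qquad h=L+t\log\Big(1+\frac{mL}{t^2}\Big),\quad L=\log\frac q\alpha . \tag{1}
$$

Our method, TAPS (target-adaptive pooled score), rests on two ideas. First, the residuals of a regression can be used to make independent copies of its coefficient estimate. The inner product of two copies measures an edge without bias, even when the noise covariance changes between environments. The penalty can therefore be the square root of the number of parameters. Second, the unknown targets need not be found. One member of a short list of groupings of the environments always captures a constant fraction of the evidence for an edge.

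Our contributions are:

1. a finite-sample recovery theorem with no oracle and weaker assumptions than [1] (Theorem 9), in polynomial time (Theorem 11);
2. a variant for environments that are too small to fit a regression on their own (Theorem 12);
3. lower bounds that give (1) and a matching rate for single-target experiments (Theorem 13);
4. a proof that the summed BIC is polynomially suboptimal (Proposition 14).

Appendix A credits the tools that we borrow from minimax testing.

## 2 Preliminaries

The letters $c,C$ denote positive universal constants, and $\lesssim$ and $\asymp$ hide such constants. Matrix norms and inner products are Frobenius unless marked otherwise.

### 2.1 Linear Gaussian model and interventions

Let $G$ be a directed graph on $V=[d]$, and let $\mathcal E=\{0,\dots,m\}$ with $m\ge1$. In environment $e$,
$$
X^{(e)}=A^{(e)}X^{(e)}+\eta^{(e)} .
$$
The coordinates of $\eta^{(e)}$ are independent Gaussians with positive variances, and $A^{(e)}_{vu}=0$ unless $u\to v$ in $G$. We assume that $I-A^{(e)}$ is invertible, which is automatic if $G$ is acyclic.

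Environment $e\ge1$ has an unknown target set $I_e\subseteq V$. For $v\notin I_e$, row $v$ of $A^{(e)}$ and the law of $\eta^{(e)}_v$ are those of environment $0$. Targets may change arbitrarily. In particular, a hard intervention, which sets a row to zero, is allowed.

We observe $n_e$ independent samples from each environment and write $n=\min_e n_e$ and $N=\sum_e n_e$.

### 2.2 Coarsenings

The following notions are from [1]. The *signature* $\sigma(v)$ is the set of $e\ge1$ in which the law of $X_v$ differs from its law in environment $0$. The classes of equal signature are the blocks $\pi_1,\dots,\pi_q$, of sizes $r_1,\dots,r_q$. The *interventional coarsening* $G^{\mathcal E}$ has an edge $\pi_k\to\pi_j$, for $k\neq j$, whenever $G$ has an edge from $\pi_k$ to $\pi_j$. The *pool* of $\pi_j$ consists of the blocks whose signature is strictly contained in that of $\pi_j$.

We write $X_j$ for the variables in $\pi_j$, and $p\le d$ for the largest number of variables in a block together with its pool.

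**Assumption 1** (Interventional soundness; [2]). If $v$ is in $I_e$ or is a descendant of $I_e$, then $e\in\sigma(v)$.

**Lemma 2** (Block regressions; cf. [1, §3.2–3.3]). *Under Assumption 1, every parent of $\pi_j$ lies in its pool. In environment $e$,*
$$
X_j=\beta_j^{(e)}+\sum_{k\text{ in the pool}}(B^{(e)}_{jk})^\top X_k+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,\Sigma^{(e)}_j),\quad \Sigma_j^{(e)}\succ0,
$$
*with $\varepsilon_j$ independent of the pool. We have $B^{(e)}_{jk}=0$ unless $\pi_k\to\pi_j$. If $I_e\cap\pi_j=\emptyset$, all parameters of this regression equal those of environment $0$.*

### 2.3 Signal strength and load

Let $\mu_{v,e}$ and $s_{v,e}$ be the mean and standard deviation of $X_v^{(e)}$. Let $\Gamma^{(e)}_{jk}$ be the covariance of $X^{(e)}_k$ given the rest of the pool of $\pi_j$.

**Definition 3** (Strengths). Put
$$
\Delta_{v,e}=\frac{|\mu_{v,e}-\mu_{v,0}|}{s_{v,e}+s_{v,0}}+\Big|\log\frac{s_{v,e}}{s_{v,0}}\Big| .
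$$
The *shift strength* $\delta$ is the minimum of $1$ and the nonzero values of $\Delta_{v,e}^2$. The *edge strengths* are
$$
\kappa^{(e)}_{jk}=\operatorname{tr}\big[(\Sigma_j^{(e)})^{-1}(B^{(e)}_{jk})^\top\Gamma^{(e)}_{jk}B^{(e)}_{jk}\big],
\qquad \kappa_{jk}=\frac1N\sum_e n_e\kappa^{(e)}_{jk}.
$$

If $\rho_i$ are the canonical correlations of $X_j$ and $X_k$ given the rest of the pool, then $\kappa^{(e)}_{jk}=\sum_i\rho_i^2/(1-\rho_i^2)$. Coarse faithfulness makes this positive for every edge in every environment. Our main theorem uses only the average $\kappa_{jk}$.

**Definition 4** (Load). Let $T_j=\{e\ge 1:I_e\cap\pi_j\ne\emptyset\}$. The *load* of $\pi_j$ is $|T_j|$.

If $G$ is acyclic and the environments have distinct single targets, every load is at most one. Indeed, two targets in the same block would be descendants of each other.

Fix $\alpha\le1/4$. For integers $D\ge1$ and $1\le t\le m$, put
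$$
L=\log\frac q\alpha,\qquad \Lambda=\log\frac{dm}\alpha,\qquad h=L+t\log\Big(1+\frac{mL}{t^2}\Big),\qquad \psi(D,t)=\sqrt{Dth}+h .
$$

## 3 Method: TAPS

Like COARSE, TAPS estimates the blocks before the edges. Proofs are in Appendix B.

### 3.1 Blocks and their order

Let $\hat\Delta_{v,e}$ be the plug-in estimate of $\Delta_{v,e}$. Let $\epsilon=C_1\sqrt{\Lambda/n}$ for a sufficiently large universal $C_1$, and set $\hat\sigma(v)=\{e:\hat\Delta_{v,e}>4\epsilon\}$.

**Lemma 5** (Signatures). *If $n\ge C\Lambda/\delta$, then $\hat\sigma=\sigma$ with probability at least $1-\alpha/4$.*

### 3.2 Independent copies of a regression

Fix a block $\pi_j$ and a block $\pi_k$ in its pool. Write $a=r_j$, $b=r_k$ and $D=ab$. Take $n'$ observations that share the regression of Lemma 2, with coefficient $B$ on $X_k$ and noise covariance $\Sigma$. Arrange them in rows. Let $\mathbf Y$ and $\mathbf X$ hold the values of $X_j$ and $X_k$, and let $\mathbf W$ hold an intercept and the rest of the pool. We call $(\mathbf W,\mathbf X)$ the *design*.

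Let $\tilde{\mathbf X}$ be the residual of $\mathbf X$ on $\mathbf W$, and put
$$
S=\tilde{\mathbf X}^\top\tilde{\mathbf X},\qquad U_1=S^{-1/2}\tilde{\mathbf X}^\top\mathbf Y .
$$
Using only the design, choose an orthonormal basis of the orthogonal complement of its columns, and take the coordinates of $\mathbf Y$ in this basis. The first $3b$ rows of coordinates form three $b\times a$ matrices $U_2,U_3,U_4$. Let $\hat\Sigma$ be the second-moment matrix of the remaining rows.

Write $\hat\Sigma=\hat R^\top\hat R$ and $\Sigma=R^\top R$ for the upper triangular Cholesky factorizations. Let $H$ be a $4\times4$ Hadamard matrix whose first column is all ones. The *copies* are
$$
Z_i=\sum_{l=1}^4H_{il}\,U_l\,\hat R^{-1},\qquad i=1,\dots,4 .
$$

**Lemma 6** (Copies). *Let $\bar\theta=S^{1/2}BR^{-1}$ and $F=R\hat R^{-1}$. Given the design and $\hat R$, the copies are independent Gaussian matrices with common mean $\theta=\bar\theta F$. If $y\ge1$ and $n'\ge C(p+y)$, then $\|F-I\|_{\rm op}\le1/4$ with probability at least $1-e^{-y}$. On this event each copy has conditional covariance at most $7I$, and $\|\theta-\bar\theta\|\le\|\bar\theta\|/4$.*

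### 3.3 Scoring coarse edges

Form the copies in each environment separately, obtaining $S_e$ and $Z_{1,e},\dots,Z_{4,e}$. For $J\subseteq\mathcal E$, the evidence for a coefficient shared by the environments in $J$ is
$$
\operatorname{gain}(J)=\operatorname{tr}\Big[\Big(\sum_{e\in J}S_e^{1/2}Z_{1,e}\Big)^{\!\top}\Big(\sum_{e\in J}S_e\Big)^{-1}\Big(\sum_{e\in J}S_e^{1/2}Z_{2,e}\Big)\Big].
$$
The penalty for $\rho$ parameters at level $x$ is $\operatorname{pen}(\rho,x)=84(\sqrt{\rho x}+x)$.

**Definition 7** (Patterns). A *pattern* $\mathcal J$ is a family of disjoint nonempty subsets of $\mathcal E$, with a weight $w_{\mathcal J}\geq 0$. We use three kinds.

1. The *unpooled* pattern consists of all singletons and has weight $0$.
2. Fix a prime $\wp\in(m,2m]$. For each $u\in[\wp-1]$ and each power of two $K\in[4,8m)$, a *hashed* pattern consists of the nonempty fibers of $e\mapsto(ue\bmod\wp)\bmod K$. Its weight is the logarithm of the number of pairs $(u,K)$.
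3. For each $g=1,\dots,\lceil2L+\log(1+mL)+3\rceil$, a *screened* pattern consists of the singletons $\{e\}$ with $\langle Z_{3,e},Z_{4,e}\rangle>2\operatorname{pen}(D,g)$. Its weight is $g$.

Hashed patterns collect evidence from environments that leave $\pi_j$ untouched. Screened patterns collect evidence that is concentrated in the few environments that target it.

**Definition 8** (Target-adaptive pooled score).
$$
\operatorname{score}(j,k)=\max_{\mathcal J}\Big\{\sum_{J\in\mathcal J}\operatorname{gain}(J)-\operatorname{pen}\big(|\mathcal J|D,\;2L+w_{\mathcal J}\big)\Big\}.
$$

### 3.4 TAPS and its guarantees

**Algorithm 1** (TAPS). The inputs are the data and $\alpha$.

1. Compute $\hat\sigma$, and from it the blocks, their pools and $L$.
2. For each block $\pi_j$ and each $\pi_k$ in its pool, form the copies in every environment.
3. Return the blocks and the edges $\pi_k\to\pi_j$ with $\operatorname{score}(j,k)>0$.

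**Theorem 9** (Finite-sample recovery). *Suppose that Assumption 1 holds and that*
$$
n\ge C\,(\Lambda/\delta+p). \tag{2}
$$
*With probability at least $1-\alpha$, TAPS returns the true blocks, no false edge, and every edge $\pi_k\to\pi_j$ for which*
$$
N\kappa_{jk}\ge C\,\psi(r_jr_k,t)\quad\text{for some integer } t \text{ with } \max(1,|T_j|)\le t\le m. \tag{3}
$$
*In particular, it returns $G^{\mathcal E}$ if every edge satisfies (3).*

**Corollary 10** (Consistency without an oracle). *Fix a model that satisfies Assumption 1 and in which each coarse edge has positive strength in at least one environment. For all large $n$, TAPS with $\alpha=1/n$ returns $G^{\mathcal E}$ with probability at least $1-1/n$.*

This covers every model in the consistency theorem of [1], as well as hard interventions and cyclic fine graphs.

Hard interventions with nondegenerate noise do not in fact defeat COARSE either. The local consistency and grow-shrink results of [1] do not use faithfulness. They show that, with oracle tests, COARSE converges to the smallest subset of the pool that screens off the rest in every environment. By Lemma 2, this subset is $\{k:\kappa_{jk}>0\}$.

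**Theorem 11** (Worst-case complexity). *Let $q$ be the number of estimated blocks. Under (2), TAPS takes $O(d^2N+m^2\log(2m)\,qd^3)$ operations. With the unpooled pattern alone it takes $O(d^2N+mqd^3)$ operations, and Theorem 9 holds with $t=m$.*

The bound for COARSE is $O(d^2N+mq^3d^3)$ [1]. The unpooled version saves a factor $q^2$ in the second term, and by Theorem 13 it is already optimal when loads are unrestricted.

### 3.5 Small environments

Condition (2) asks every environment to support a regression. This can be avoided when a bound $t\le m/2$ on all loads is known, and edges are visible in the environments that do not target their child.

The *voting variant* splits $\mathcal E$ into $2t+1$ groups whose sizes differ by at most one. It stacks the observations of each group and forms one set of copies per group. With $L'=\log(qt/\alpha)$, it keeps an edge if $\langle Z_1,Z_2\rangle>\operatorname{pen}(D,2L')$ in a majority of the groups.

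**Theorem 12** (Small environments). *Suppose that Assumption 1 holds, that $n_e=n$ for all $e$, and that all loads are at most $t$, where $1\le t\le m/2$. Suppose that every edge $\pi_k\to\pi_j$ has $\kappa^{(e)}_{jk}\ge\kappa$ for all $e\notin T_j$. Let $r=\max_jr_j$. If*
$$
n\ge \frac{C\Lambda}{\delta}\qquad\text{and}\qquad N\ge Ct\Big(p+\frac{r\sqrt{L'}+L'}{\kappa}\Big),
$$
*then the voting variant returns $G^{\mathcal E}$ with probability at least $1-\alpha$.*

For example, take a DAG with $m\asymp d$ distinct single targets and constant $\delta,\kappa,\alpha$. Then $O(\log d)$ samples per environment suffice, however dense the graph is. The score of COARSE needs at least as many samples per environment as there are variables in a block and its parents, and this number can be $d$.

## 4 Lower bounds

In this section $n_e=n$ for all $e$. The numbers $q,r,t,\delta,\kappa$ now parametrize a class of models, and $d=qr$.

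Let $\mathcal M$ consist of the acyclic models satisfying Assumption 1 that have at most $q$ blocks, block sizes at most $r$, loads at most $t$, shift strength at least $\delta$, and $\kappa_{jk}\ge\kappa$ on every edge. For $t=1$, let $\mathcal M_1\subseteq\mathcal M$ consist of the models with distinct single targets and with $\kappa^{(e)}_{jk}\ge\kappa$ on every edge in every environment. For either class, let $n^*$ be the least $n$ at which some estimator returns $G^{\mathcal E}$ with probability at least $1-\alpha$ throughout the class.

**Theorem 13** (Minimax sample size). *Let $r\ge2$, $1\le t\le m$, $\max(256,4m/t)\le q\le2^m$, $\delta\le1$, $\kappa\le1/5$ and $\alpha\le1/4$. Then*
$$
n^*(\mathcal M)\asymp\frac\Lambda\delta+d+\frac{\psi(r^2,t)}{m\kappa},
$$
*and, for $t=1$,*
$$
n^*(\mathcal M_1)\asymp\frac\Lambda\delta+\frac dm+\frac{r\sqrt L+L}{m\kappa}.
$$
*TAPS attains the first rate, and its voting variant attains the second.*

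Apart from constants, the restrictions on $q$ are natural. There are only $2^m$ signatures, and $m\le qt$ if every environment has a target. The lower bounds persist under the faithfulness assumption of [1] (Appendix B.5).

The rate $\psi$ answers the question of [1] about sharing parameters. For $t=1$ it depends on $m$ only logarithmically. For every $t\ge\sqrt{mL}$ it is of order $r\sqrt{mL}$, as if the environments had no mechanism in common. If the targets were known, one pattern with at most $t+1$ sets would give the rate $r\sqrt{tL}+L$. At $t\asymp\sqrt{mL}$, not knowing them therefore costs a factor of order at least $(m/L)^{1/4}$ in the last term.

**Proposition 14** (The summed BIC is suboptimal). *For all $m$, $r$ and $\kappa>0$ there is a model with two blocks of size $r$, shift strength $1$, and one edge of strength $\kappa$ in every environment, with the following property. For $n\ge4r+4$, COARSE with oracle tests and penalty multiplier $\lambda$ finds the edge with probability at most*
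$$
\frac{2(r^2+n\kappa)}{\lambda r^2\log n}.
$$

Once $\lambda\log n\ge8$, success probability $1/2$ thus requires $n\ge\lambda r^2\log n/(8\kappa)$, however many environments there are. On the same model, at constant $\alpha$, TAPS needs only $n\gtrsim r+\log m+r/(\kappa\sqrt m)$.

## 5 Discussion

Each term of (1) has its own cause: detecting the weakest shift, adjusting for the other parents of a block, and detecting an edge when the targets are unknown. Each is unavoidable, and one polynomial-time method meets all three.

The results have four limitations. First, they use Gaussian noise, and we have neither optimized the constants nor run experiments. Second, $\delta$ can be very small in deep graphs; the lower bound shows that avoiding it requires further structure. Third, (2) involves the size of a pool. This is optimal without sparsity assumptions but may be wasteful when blocks have few parents. Fourth, we prove Theorem 12 optimal only for load one, and we do not know its best dependence on $t$.

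## A Extended related work

**Finite-sample causal abstraction.** Sample size bounds are known for the graph of strongly connected components of a linear non-Gaussian model [5, 6], and for latent causal representations [7]. These are different targets from ours. GnIES [8] shares parameters across environments by searching greedily over targets at the level of single variables. We know of no earlier published minimax result for the interventional coarsening. The signatures, the pools and the division into two phases are due to [1, 2].

**Minimax testing.** Ren et al. [9] give optimal tests of a scalar edge across several sparse, well-conditioned Gaussian graphical models. Their chi-based test is the counterpart of our unpooled pattern. Ramdas et al. [10] prove the square-root lower bound for testing independence of two Gaussian vectors.

For constant $L$, the function $\psi$ is the known rate for detecting a group-sparse Gaussian mean [11, 12], which extends the sparse rate of [13, 14]. Our alternatives are not sparse. They combine a shared coefficient, seen through arbitrarily different designs, with arbitrary changes in $t$ unknown environments, and all noise covariances are unknown. Theorem 9 shows that the same rate is still attainable.

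**Techniques.** Maximizing over subspaces with square-root penalties follows [15]. Screening on independent data appears in [16]. Lemma 6 is a form of data fission by rotation [17, 18]. The hash family is that of [19], and voting is the median-of-means principle. The lower bounds use the second-moment method as in [11, 13].

## B Additional theory and proofs

### B.1 Standard facts

Below, the $\gamma_i,\gamma_i'$ are independent standard normal variables.

* **(F1)** [20, Lemma 1]. For $a_i\ge0$ and $y>0$, the sum $\sum_ia_i(\gamma_i^2-1)$ falls below $-2\|a\|_2\sqrt y$ with probability at most $e^{-y}$. It exceeds $2\|a\|_2\sqrt y+2\|a\|_\infty y$ with probability at most $e^{-y}$.
* **(F2)** [21, Theorems 4.4.5 and 4.6.1]. For $y\ge1$, each of the following holds with probability at least $1-e^{-y}$. An $a\times a$ matrix with independent entries, each zero or standard normal, has operator norm at most $C\sqrt{a+y}$. A $b\times b$ Wishart matrix with scale $\Gamma$ and $\nu\ge C(b+y)$ degrees of freedom is $\succeq\frac34\nu\Gamma$.
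* **(F3)** [22]. Translating a symmetric convex set does not increase its measure under a centered Gaussian law.
* **(F4)** [23, Theorem 4]. For independent uniform $t$-subsets $T,T'$ of $[m]$, we have $\mathbb E e^{y|T\cap T'|}\le(1+\frac tm(e^y-1))^t$.
* **(F5)** For a Haar orthogonal matrix $O$, we have $\mathbb Ee^{y\operatorname{tr}O}\le e^{y^2/2}$. Indeed, the odd moments of $\operatorname{tr}O$ vanish. The moment of order $2i$ is the dimension of the space of invariant tensors of order $2i$, which is spanned by the $(2i-1)!!$ pairings [24].

### B.2 Blocks, signatures and copies

*Proof of Lemma 2.* If a set $U$ is closed under taking parents, then $I-A^{(e)}$ is block triangular with respect to $U$. Hence $X_U=(I-A_{UU})^{-1}\eta_U$. Taking $U$ to be $v$ and its ancestors shows that $X_v$ does not shift unless $U$ meets $I_e$. With Assumption 1, $e\in\sigma(v)$ exactly when $U$ meets $I_e$. Signatures therefore grow along edges.

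Now let $U$ be the union of the pool of $\pi_j$. Both $U$ and $U\cup\pi_j$ are closed under taking parents. So $X_U$ is a function of $\eta_U$, and
$$
X_j=(I-A_{\pi_j\pi_j})^{-1}(A_{\pi_jU}X_U+\eta_{\pi_j}).
$$
All the claims follow from this formula. ∎

*Proof of Lemma 5.* The hypothesis gives $\epsilon<\sqrt\delta/14$. By Gaussian tails, (F1) and a union bound, with probability at least $1-\alpha/4$ all $v,e$ satisfy
$$
|\hat\mu_{v,e}-\mu_{v,e}|\le\epsilon s_{v,e},\qquad |\log(\hat s_{v,e}/s_{v,e})|\le\epsilon .
$$
Since $e^\epsilon\le2$, we get $\hat\Delta_{v,e}\le4\epsilon$ if $\Delta_{v,e}=0$. Otherwise $\hat\Delta_{v,e}\ge\Delta_{v,e}/2-3\epsilon>4\epsilon$. ∎

*Proof of Lemma 6.* Condition on the design, which has at most $p$ columns and almost surely has full column rank. By rotation invariance, the rows of $U_1-S^{1/2}B$ and all the residual coordinate rows are independent $\mathcal N(0,\Sigma)$. Since $HH^\top=4I$, the copies are independent given $\hat R$. Their mean is $\theta$, and their rows are independent with covariance $4F^\top F$.

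Let $\nu\ge n'-4p$ be the number of rows used for $\hat\Sigma$. The matrix $\sqrt\nu F^{-1}=\sqrt\nu\hat RR^{-1}$ is upper triangular with positive diagonal, so it is the Cholesky factor of a standard Wishart matrix. By Bartlett's decomposition, its $i$th diagonal entry is $\chi_{\nu-i+1}$, and its entries above the diagonal are independent standard normals.

By (F1) and (F2), $\|F^{-1}-I\|_{\rm op}\le1/5$ with probability at least $1-e^{-y}$. This implies $\|F-I\|_{\rm op}\le1/4$ and $4\|F\|_{\rm op}^2\le7$. ∎

### B.3 Guarantees for TAPS

**Lemma 15** (Inner products). *Let $Z,Z'$ be independent Gaussian vectors with mean $\theta$ and covariances at most $7I$. Let $P$ be an orthogonal projection of rank at most $\rho$, and let $x\ge1$. With probability at least $1-e^{-x}$,*
$$
\big|\langle Z,PZ'\rangle-\|P\theta\|^2\big|\le\tfrac12\|P\theta\|^2+\operatorname{pen}(\rho,x).
$$
*On this event, $\|P\theta\|^2>4\operatorname{pen}(\rho,x)$ implies $\langle Z,PZ'\rangle>\operatorname{pen}(\rho,x)$.*

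*Proof.* Write $Z=\theta+\xi$ and $Z'=\theta+\xi'$, and let $y=x+\log4\le3x$. The deviation is $\langle P\theta,\xi+\xi'\rangle+\langle\xi,P\xi'\rangle$.

Except with probability $2e^{-y}$, the first term has absolute value at most $\sqrt{28y}\,\|P\theta\|\le\frac12\|P\theta\|^2+14y$.

The second term has the law of $\sum_{i\le\rho}s_i\gamma_i\gamma_i'$ with $0\le s_i\le7$. For $|u|\le1/14$, its moment generating function is $\prod_i(1-u^2s_i^2)^{-1/2}\le e^{49\rho u^2}$. By Chernoff's bound, its absolute value is at most $14\sqrt{\rho y}+14y$, except with probability $2e^{-y}$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 9.* By Lemma 5, at a cost of $\alpha/4$ we may analyze steps 2 and 3 on the true blocks and pools.

**Step 1: reduction to a Gaussian mean.** For a pair $(j,k)$, the matrix $S_e$ is Wishart with scale $\Gamma^{(e)}_{jk}$ and at least $n_e-p$ degrees of freedom. By (2), (F2) and Lemma 6, except with probability $\alpha/4$, all pairs and environments satisfy
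$$
S_e\succeq\tfrac12n_e\Gamma^{(e)}_{jk},\qquad\|F_e-I\|_{\rm op}\le\tfrac14. \tag{4}
$$
Fix a pair. Condition on its designs and its matrices $\hat R_e$, and suppose that they satisfy (4). We show that the conditional probability of an error is at most $3e^{-2L}$. There are at most $q^2/2$ pairs and $\frac32q^2e^{-2L}\le\alpha/2$, so this proves the theorem.

Stack the copies as $Z_i=(Z_{i,e})_e$, with mean $\theta=(\theta_e)_e$. Put $z_e=\|\theta_e\|^2$ and $z=\sum_ez_e$. By (4), $\|\bar\theta_e\|^2\ge n_e\kappa^{(e)}_{jk}/2$, so
$$
z\ge\tfrac9{32}N\kappa_{jk}. \tag{5}
$$
For $J\subseteq\mathcal E$, let $P_J$ project onto the $D$-dimensional space
$$
\mathcal V_J=\big\{(\mathbf 1[e\in J]\,S_e^{1/2}B)_e:\ B\in\mathbb R^{b\times a}\big\}.
$$
The normal equations give $\operatorname{gain}(J)=\langle Z_1,P_JZ_2\rangle$. For a pattern, $P_{\mathcal J}=\sum_{J\in\mathcal J}P_J$ is a projection of rank $|\mathcal J|D$. Patterns are independent of $(Z_1,Z_2)$, so Lemma 15 applies to each of them.

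**Step 2: no false edge.** If the edge is absent, then $\theta=0$. By Lemma 15, the score is positive with probability at most $e^{-2L}\sum_{\mathcal J}e^{-w_{\mathcal J}}\le3e^{-2L}$.

Now suppose that (3) holds, and write $\psi=\psi(D,t)$. By (5), $z/\psi$ exceeds any prescribed universal constant once $C$ is large. It suffices to find, except with probability $2e^{-2L}$, a pattern for which $\|P_{\mathcal J}\theta\|^2$ exceeds four times its penalty.

**Step 3: large load.** Let $t^2\ge mL$. Then $th\ge t^2\log(1+mL/t^2)\ge mL\log2$. The unpooled pattern captures all of $z$, and its penalty is $\lesssim\sqrt{mDL}+L\lesssim\psi$.

In the remaining steps $t^2<mL$, so that
$$
h\ge L+t\log2,\qquad \log(2m)\le\log2+\log(1+mL/t^2)+2\log t\lesssim h. \tag{6}
$$

**Step 4: evidence outside the targets.** Suppose that $\sum_{e\notin T_j}z_e\ge z/2$. Take the power of two $K\in[4t,8t)$.

If distinct $e,e'$ share a fiber, then $(ue\bmod\wp)-(ue'\bmod\wp)$ is a nonzero multiple of $K$ of absolute value below $\wp$. There are at most $2(\wp-1)/K$ such numbers, and each determines $u$. So for uniform $u$, a given $e\notin T_j$ shares a fiber with a member of $T_j$ with probability at most $2t/K\le1/2$. Hence, for some $u$, the fibers disjoint from $T_j$ carry at least $z/4$.

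On such a fiber $J$, the matrices $B^{(e)}_{jk}$ and $R_e$ do not depend on $e$, by Lemma 2. Writing a subscript $J$ for restriction to $J$, this says that $\bar\theta_J\in\mathcal V_J$. By Lemma 6,
$$
\|\theta_J-\bar\theta_J\|\le\tfrac14\|\bar\theta_J\|\le\tfrac13\|\theta_J\|,
$$
so $\|P_J\theta\|^2\ge\frac89\|\theta_J\|^2$. This hashed pattern thus captures at least $2z/9$. Its rank is at most $8tD$ and its weight is $\lesssim\log(2m)$. By (6), its penalty is $\lesssim\psi$.

**Step 5: evidence inside the targets.** Suppose instead that $\sum_{e\in T_j}z_e\ge z/2$. Take
$$
g=\big\lceil2L/t+\log(1+mL/t^2)+3\big\rceil,\qquad\tau=2\operatorname{pen}(D,g).
$$
By (6), $2L\le tg\lesssim h$, and so $t\tau\lesssim\psi$. Put $\zeta_e=\langle Z_{3,e},Z_{4,e}\rangle$. The screened pattern selects $\hat T=\{e:\zeta_e>\tau\}$ and captures $\hat z=\sum_{e\in\hat T}z_e$.

We first bound $\hat z$ from below. Apply Lemma 15 to $(Z_3,Z_4)$ at level $2L+t$, for each of the at most $2^t$ subsets $J\subseteq T_j$. Except with probability $e^{-2L}$, all of them satisfy
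$$
\tfrac12\sum_{e\in J}z_e\le\sum_{e\in J}\zeta_e+\operatorname{pen}(tD,2L+t).
$$
For $J=T_j\setminus\hat T$, the right side is at most $t\tau+\operatorname{pen}(tD,2L+t)\lesssim\psi$. Since $z/\psi$ is large, $\hat z\ge z/4$.

Next we bound $|\hat T|$. Call $e$ *light* if $z_e\le\tau/3$. By Lemma 15, light environments are selected independently, each with probability at most $e^{-g}$. Let $K_0=\lceil t+t^2/L\rceil$, so that $(m+1)/K_0\le2mL/t^2$. The probability that $K_0$ or more light environments are selected is at most
$$
\binom{m+1}{K_0}e^{-gK_0}\le\Big(\frac{2mL}{t^2}\,e^{1-g}\Big)^{K_0}\le e^{-2LK_0/t}\le e^{-2L}.
$$
At most $3\hat z/\tau$ selected environments are not light. So outside this event, $|\hat T|\le K_0+3\hat z/\tau$.

By (6),
$$
K_0(2L+g)\lesssim(t+t^2/L)(L+h/t)\lesssim th .
$$
Since $2L+g\le2tg$ and $Dg\le\tau^2$, we also have $(3\hat z/\tau)D(2L+g)\le6\hat z\,t\tau\lesssim\hat z\psi$. Therefore
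$$
\operatorname{pen}(|\hat T|D,\,2L+g)\lesssim\psi+\sqrt{\hat z\psi}.
$$
This is below $\hat z/4$, because $\hat z/\psi$ is large. ∎

*Proof of Corollary 10.* For a fixed model and $\alpha=1/n$, the right sides of (2) and (3) are $O(\log n)$. The left sides grow at least linearly in $n$. ∎

*Proof of Theorem 11.* The Gram matrices and signatures cost $O(d^2N)$, and the blocks and pools cost $O(d^2m)$.

For each block and environment, inverting the Gram matrix of the design and fitting the regression costs $O(d^3)$. Choose the first $3\max_k r_k$ residual basis vectors to be supported on the first $4p$ observations. This also costs $O(d^3)$. The other basis vectors need not be computed, because $\nu\hat\Sigma$ is the residual Gram matrix minus $\sum_{l=2}^4U_l^\top U_l$.

For each pair and environment, $S^{-1}$ is a diagonal block of the inverse Gram matrix, and $U_1=S^{1/2}\hat B$ for the least-squares estimate $\hat B$. Counting matrix factorizations as cubic, the copies cost $O(r_j^3+r_k^3)$. This sums to $O(qd^3)$ over pairs.

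Each of the $O(m\log(2m))$ hashed patterns costs $O(m(r_j^3+r_k^3))$ per pair. The screened patterns reuse the singleton gains and cost $O(m\Lambda)=O(N)$ per pair. Finally, the unpooled penalty is always $\lesssim\sqrt{mDL}+L\le\psi(D,m)$, which gives the last claim. ∎

### B.4 Small environments

*Proof of Theorem 12.* Again work with the true blocks, and fix a pair $(j,k)$. Choose $t+1$ groups that avoid $T_j$. Each has $n'\ge\max(n,N/(6t))\ge C(p+L')$ observations sharing one regression, so Lemma 6 applies with $y=2L'$.

If the edge is absent, such a group votes for it with probability at most $2e^{-2L'}$, by Lemmas 6 and 15.

Suppose that the edge is present. Condition on $\mathbf W$, and let $P$ project onto the orthogonal complement of its columns. Its rank $\rho$ is at least $n'/2$. We have $\|\bar\theta\|=\|PM\|$ for $M=\mathbf XBR^{-1}$.

The rows of $M$ are independent Gaussians. A row from environment $e$ has covariance of trace $\kappa^{(e)}_{jk}\ge\kappa$. So in law $M=M'+M''$ with independent summands, where $M'$ has independent centered rows whose covariances are scaled down to trace exactly $\kappa$.

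The covariance operator of $PM'$ has trace $\sum_iP_{ii}\kappa=\rho\kappa$ and operator norm at most $\kappa$. By (F3) and then (F1),
$$
\mathbb P\big(\|PM\|^2\le\rho\kappa/2\big)\le\mathbb P\big(\|PM'\|^2\le\rho\kappa/2\big)\le e^{-\rho/16}\le e^{-2L'}.
$$
Outside this event and that of Lemma 6, we have $\|\theta\|^2\ge n'\kappa/8>4\operatorname{pen}(D,2L')$. By Lemma 15, the group votes wrongly with total probability at most $3e^{-2L'}$.

If the $t+1$ chosen groups vote correctly, so does the majority. The overall error probability is at most $\alpha/4+\frac32q^2(t+1)e^{-2L'}\le\alpha$. ∎

### B.5 Minimax lower bounds

The upper bounds in Theorem 13 follow from Theorems 9 and 12, since $\psi$ increases in $D$ and $L$. For the lower bounds, fix an estimator with error at most $\alpha$ on the class. We show that $n$ is at least a constant multiple of each of the three terms.

**Lemma 16** (Second moment). *Let $P_0$ be the data law of a model in the class. Let $\bar P_1,\dots,\bar P_Q$ be mixtures of such laws. Suppose that no coarsening occurs in two of $P_0,\bar P_1,\dots,\bar P_Q$. Then $\mathbb E_0(d\bar P_i/dP_0)^2\ge9Q/(16\alpha)$ for some $i$.*

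*Proof.* Let $\mathcal A_i$ be the event that the estimate is a coarsening occurring in $\bar P_i$. These events are disjoint, and all are errors under $P_0$. So $P_0(\mathcal A_i)\le\alpha/Q$ for some $i$, while $\bar P_i(\mathcal A_i)\ge3/4$. Apply the Cauchy–Schwarz inequality. ∎

**The shift term.** Let $s$ be the largest power of two with $s\le\frac14\log_2q$. Then $s\ge2$, $2s\le m/2$ and $q^{1/8}<2^s\le q^{1/4}$. The null model has unit noise variances and three parts.

* Take a complete binary tree with $s$ leaves. Attach two parentless variables to each leaf, each receiving a large mean shift in an environment of its own. At each inner node, for every pair $u,u'$ of variables attached to its two children, attach a variable $X_v=(X_u+X_{u'})/2+\eta_v$. At the root, attach two such variables, called twins, for each pair.
* Distribute the other $m'\ge m/2$ environments over $\lceil m'/t\rceil$ isolated variables, at most $t$ to each. Each environment shifts the mean of its variable by $3\sqrt\delta$.
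* Add $r-1$ isolated variables that are never shifted.

All variances are at most $2$. The signature of a tree variable contains one environment from each leaf below its node. So its pool consists of its ancestors and the unshifted block, and every edge has strength at least $1/4$ in every environment. The root carries $2^s$ blocks of twins, and the tree has at most $2s2^s\le q/4$ blocks.

Take as *candidates* one variable from each pair of twins and all but one of the unshifted variables. Each candidate has a *reference*: its twin, or the remaining unshifted variable. The number of candidates is $Q=2^s+r-2\ge\max(4,r,q^{1/8})$, so $d\le Q^9$.

For a candidate $v$ and one of the $m'$ environments $e$, define an alternative in which $e$ shifts $v$ by $3\sqrt\delta$ instead of its original target. Then $v$ is the only candidate separated from its reference, so different candidates give different coarsenings.

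Each alternative lies in the class. It has at most $q/2+3$ blocks, each of size at most $r$, and $\Delta_{v,e}\ge3\sqrt\delta/(2\sqrt2)\ge\sqrt\delta$. If $v$ has a twin, the twin enters its pool and reduces the conditional variance of each parent to $4/5$. The edges into $v$ then have strength $1/5\ge\kappa$. When $t=1$, all these models lie in $\mathcal M_1$.

Let $\bar P_v$ be the uniform mixture over $e$. Each alternative moves two noise means by $3\sqrt\delta$ in one environment. Environments are independent, so
$$
\mathbb E_0(d\bar P_v/dP_0)^2=1+(e^{18n\delta}-1)/m'.
$$
Since $Q/\alpha\ge16$, Lemma 16 gives $e^{18n\delta}\ge mQ/(4\alpha)\ge m\sqrt{Q/\alpha}$. Hence, for both classes,
$$
n\gtrsim\Lambda/\delta. \tag{7}
$$

The other two terms come from a regression problem. From now on $Q=\lfloor q/4\rfloor$. In environment $e$, let
$$
Y=\sum_{k=1}^Q(B_k^{(e)})^\top W_k+\eta,\qquad W_1,\dots,W_Q,\eta\ \text{ independent }\mathcal N(0,I_r). \tag{8}
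$$

**Lemma 17** (Embedding). *Fix a bounded set of coefficients in (8). There is a randomized map, the same for all these coefficients, that turns the data of (8) into the data of an acyclic model satisfying Assumption 1 with the following properties.*

1. *It has at most $q$ blocks of size at most $r$, and shift strength $1$.*
2. *It has a block for each $W_k$ and one for $Y$. The edge from $W_k$ to $Y$ is present exactly when some $B_k^{(e)}\neq0$, and its strength in environment $e$ is $\|B^{(e)}_k\|^2$. All other edges have strength at least $1$ in every environment.*
3. *The block of $Y$ is targeted exactly when $B^{(e)}\ne B^{(0)}$. Apart from this, each environment has one target, and no block is targeted more than $t$ times.*

*Proof.* Let $\ell=\min(m,\lfloor q/2\rfloor)$, so that $\ell\ge m/t$ and $2^\ell\ge q$. Introduce independent standard normal variables $\xi_1,\dots,\xi_\ell$. Assign each environment $e\ge1$ to one of them, giving each between $1$ and $t$ environments. An environment shifts the mean of its variable by $\mu$.

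Choose distinct sets $c_1,\dots,c_Q\subsetneq[\ell]$ of size at least two. This is possible because $2^\ell-\ell-2\ge Q$. For a scale $\omega$, output the $\xi_i$ together with
$$
W_k'=W_k+\omega^{|c_k|}\sum_{i\in c_k}\xi_i\mathbf 1,\qquad Y'=Y+\omega^{\ell}\sum_{i\le\ell}\xi_i\mathbf 1 .
$$
Substituting for $W_k$ in (8) gives a linear structural equation for $Y'$. Its coefficient on $W'_k$ is $B_k^{(e)}$, and its coefficients on each $\xi_i$ are $\omega^\ell+O(\omega^{\ell-1})$.

The signature of $W_k'$ consists of the environments assigned to $c_k$, and that of $Y'$ is $[m]$. So the model is sound, and its blocks are the $\xi_i$, the $W_k'$ and $Y'$. Given the rest of the pool of $Y'$, the covariance of $W'_k$ is $I$. This gives the stated strengths.

Consider an edge from $\xi_i$ into a block built from $s$ of the variables $\xi_1,\dots,\xi_\ell$. Its coefficients are of order $\omega^s$. The conditional precision of $\xi_i$ given the rest of that block's pool is $O(\omega^{2s-2})$. Its strength therefore tends to infinity with $\omega$, uniformly over the bounded set. Fix a large $\omega$, and then take $\mu$ large enough to make the shift strength $1$. ∎

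**The dimension term.** Let $\tilde W=(W_2,\dots,W_Q)$, which has dimension $r(Q-1)\ge d/5$. Let the first coordinate of $Y$ be $\beta W_{1,1}+w^\top\tilde W+\eta_1$, and let the other coordinates be pure noise. Here $\beta\in\{0,\sqrt{m+1}\}$, and $w\sim\mathcal N(0,\gamma^2I)$ is drawn once.

For $\mathcal M$, use this equation in environment $1$, set all coefficients to zero elsewhere, and put $n'=n$. For $\mathcal M_1$, use it in all environments and put $n'=N$.

Suppose that $n'\le d/5$. Given the design, the $n'$ affected responses have covariance $I+\gamma^2\tilde{\mathbf W}\tilde{\mathbf W}^\top$, and $\beta$ changes only their mean. The matrix $\tilde{\mathbf W}\tilde{\mathbf W}^\top$ is almost surely invertible. By dominated convergence, the total variation distance between the two values of $\beta$ tends to zero as $\gamma\to\infty$.

Choose $\gamma$ so large that this distance is at most $0.1$, and that with probability at least $0.95$ the edges from $W_2,\dots,W_Q$ all have average strength at least $\kappa$. Apply Lemma 17 to a ball that contains $w$ with probability at least $0.95$. For either $\beta$, the resulting model lies in the class with probability at least $0.9$.

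The estimator decides $\beta$ by reporting whether the edge from $W_1$ is present. Its two error probabilities sum to at most $2(\alpha+0.1)\le0.7$. The total variation bound forces a sum of at least $0.9$, a contradiction. Hence
$$
n>d/5\ \text{ for }\mathcal M,\qquad N>d/5\ \text{ for }\mathcal M_1. \tag{9}
$$

**The edge term.** First consider $\mathcal M$. Suppose that $N\kappa\le c\,\psi(r^2,t)$ for a small $c$. Under $P_0$, all coefficients in (8) vanish. Under $\bar P_k$, draw a uniform $t$-subset $T\subseteq[m]$ and independent Haar orthogonal matrices $O_e$, and set
$$
B_k^{(e)}=\sqrt\rho\,O_e\quad(e\in T),\qquad\rho=\frac{(m+1)\kappa}{tr}.
$$
All other coefficients vanish. The average strength of the edge is $\kappa$, so Lemma 17 places these models in $\mathcal M$. The embedding adds independent variables and applies a fixed invertible map, so it preserves likelihood ratios.

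Put $g=h/t$ and $u=n\rho r=N\kappa/t$. Then $u\le c(r\sqrt g+g)$. By (7), $g\le L+\log(1+mL)\lesssim n$, so $\rho=u/(nr)\le1/4$ for small $c$. By (9), $n\ge r$.

For one observation and coefficients $B,B'$ drawn independently from the prior, the null expectation of the product of the two likelihood ratios is
$$
\mathbb Ee^{W_k^\top BB'^\top W_k}=\det\big(I-\rho(O+O^\top)\big)^{-1/2}\le\exp(\rho\operatorname{tr}O+2\rho^2r).
$$
Here $O=BB'^\top/\rho$ is Haar, and we used $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.

Raise this to the power $n$ and average over $O$, using (F5) and $\operatorname{tr}O\le r$. The second moment for one environment is at most $e^y$, where
$$
y=2u\rho+\min\Big(\frac{u^2}{2r^2},\,u\Big)\le3\min\Big(\frac{u^2}{r^2},\,u\Big)\le6cg. \tag{10}
$$
By Bernoulli's inequality, $e^y\le e^{6cL/t}(1+6c\,mL/t^2)$. Only environments in the intersection of two independent draws of $T$ contribute to the second moment. So (F4) gives
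$$
\mathbb E_0\Big(\frac{d\bar P_k}{dP_0}\Big)^2\le\Big(1+\frac tm(e^y-1)\Big)^t\le\Big(e^{6cL/t}\Big(1+\frac{6cL}t\Big)\Big)^t\le e^{12cL}.
$$
Lemma 16 requires at least $9Q/(16\alpha)\ge e^{L/2}$. This is a contradiction if $c<1/24$. Thus $n\gtrsim\psi(r^2,t)/(m\kappa)$.

For $\mathcal M_1$, suppose that $N\kappa\le c(r\sqrt L+L)$. Let $\bar P_k$ use a single matrix $B_k=\sqrt{\kappa/r}\,O$ in all environments. The computation of (10) applies with $N$ in place of $n$, with $L$ in place of $g$, and with $u=N\kappa$. It bounds the second moment by $e^{6cL}$, which again contradicts Lemma 16. This completes the proof of Theorem 13. ∎

**Faithful models.** Take any model used above. Join all pairs of variables across each coarse edge, and add the same small generic perturbation to these weights in every environment.

Each environment is then faithful to the enlarged DAG [25, Theorem 3.2]. Choosing one variable per block exhibits a copy of $G^{\mathcal E}$ in this DAG, so coarse faithfulness holds. The targets, signatures and coarsening are unchanged. Strengths and error probabilities are continuous in the perturbation.

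An estimator with error at most $\alpha$ on the coarsely faithful models with strengths $\delta/2$ and $\kappa/2$ therefore has error at most $\alpha$ on the models above. The same lower bounds apply to it.

### B.6 The summed BIC

*Proof of Proposition 14.* Let $X_1$ and $\eta$ be independent $\mathcal N(0,I_r)$, and let $X_2=\sqrt{\kappa/r}\,X_1+\eta$. Let every environment $e\ge1$ add a large constant to each coordinate of $\eta$. The pool of $\pi_2$ is $\{\pi_1\}$.

With data centered in each environment, COARSE adds the edge only if
$$
\sum_en\log\det\big(I+U_{1,e}^\top U_{1,e}M_e^{-1}\big)>\lambda(m+1)r^2\log n .
$$
Here the residual Gram matrix $M_e$ is standard Wishart with $n-r-1$ degrees of freedom, and it is independent of $U_{1,e}$.

We have $\mathbb EM_e^{-1}=I/(n-2r-2)$ and $\mathbb E\|U_{1,e}\|^2=r^2+(n-1)\kappa$. Each summand is nonnegative. Bounding the log-determinant by the trace shows that its mean is at most $2(r^2+n\kappa)$ when $n\ge4r+4$. Markov's inequality gives the claim. ∎
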